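\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amssymb}
\usepackage[square,numbers]{natbib}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\M{{\mathcal M}}
\def\Hd{{\mathcal H}}
\def\R{{\mathbb R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill $\Box$\bigskip}

\begin{document}

\title{\Large \bf Uniform Convergence and Tears in\\ Continuous Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continuous multidimensional scaling, introduced by Trosset and Priebe, describes the limits of configurations in $\R^d$ that minimize raw stress. Their consistency theorem concerns $L^p$ convergence. To obtain uniform convergence they add Lipschitz constraints, which can change both the estimator and its limit. We determine how much uniform convergence holds with no constraints. For every continuous dissimilarity, optimal configurations converge along subsequences, uniformly over the sample, to the graph of a point-to-set map. This map is single-valued outside a null set, the {\em tear set}. No uniqueness or nondegeneracy is assumed, and the noise in individual dissimilarities need not vanish. On a closed Riemannian $k$-manifold the tear set is countably $(k-1)$-rectifiable, the tears of width at least $r$ have $(k-1)$-dimensional measure $O(r^{-k-1})$, and the limit jumps at almost every point of the tear set. There are no tears if an extra dimension does not lower the stress. On the other hand, tears of dimension $k-1$ occur for every $k>d$, and can prevent every procedure from being uniformly consistent. We also show that finite optimal configurations satisfy H\"older constraints of any exponent below $1/(k+1)$ at all but a small fraction of their points. This threshold is optimal over metrics with covering exponent $k$.
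\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Our aim is to determine how far unconstrained metric multidimensional scaling (MDS) converges uniformly as the number of objects grows. Convergence in mean says nothing about any particular object, and in some applications particular objects are what matter:
\begin{itemize}
\item In semisupervised inference on random graphs, a few vertices of interest are embedded together with many auxiliary vertices. The decision depends only on where the few are placed \cite{TP26}.
\item In comparisons of generative models, each model is represented by one point of an MDS configuration, and it is these points that one interprets \cite{ATPH}.
\end{itemize}

Both applications rely on the continuous MDS framework of Trosset and Priebe \cite{TP}, which grew out of the analysis of Isomap \cite{isomap}. Their Theorem~3 asserts that minimizers of Kruskal's \cite{kruskal} raw stress have accumulation points in $L^p$, $p<\infty$, and that these solve a limiting problem. Their Theorem~5 gives uniform convergence for a different estimator, which minimizes stress subject to approximate Lipschitz constraints and is interpolated by means of the unknown limiting dissimilarity. We remove the constraints and locate the set on which uniform convergence can then fail. As in \cite{TP}, we study global minimizers.

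The closest other work is that of Murray and Pickarski \cite{MP}. From them we take the relaxation of embeddings to plans, the associated one-point problem, and the idea of perturbing an optimal plan on a small set. They proved that optimal plans are induced by functions, using second derivatives that raw stress lacks at coincident points. For a quartic criterion they also found discontinuities along hyperplanes. Clark, Needham, and Weighill \cite{CNW} proved that optimal plans on finite sets are induced by functions, and Liu, Ma, and Zhong \cite{LMZ} studied discontinuities of one-point maps for neighbor embeddings. Limits of classical MDS, which is a spectral problem, are treated in \cite{KST}. We know of no earlier bound on the discontinuities of raw stress minimizers.

Section~\ref{maps} attaches to each minimizer a point-to-set map, which sends an object to its best positions given the positions of the others. There we prove the inequality on which the paper rests (Lemma~\ref{lm:margin}): few objects can have a second position that is almost as good as the first. Section~\ref{holder} deduces that a H\"older version of the constraints in \cite{TP} holds automatically at most points, with constants independent of the sample size, and finds the critical exponent.

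Section~\ref{converge} contains the uniform convergence theorem (Theorem~\ref{thm:main}). Errors larger than $r$ are eventually confined to any neighborhood of a compact null set $\Sigma_r$. Section~\ref{tears} studies these sets. They are empty when the embedding dimension is adequate (Theorem~\ref{thm:none}). On manifolds they are rectifiable, have finite measure in codimension one, and consist essentially of jumps of the limit (Theorem~\ref{thm:structure}). In general they cannot be removed by any procedure (Theorem~\ref{thm:torus}).

Section~\ref{disc} discusses consequences and limitations.

\section{Placement Maps}
\label{maps}

Let $\M$ be a compact metric space and $P$ a Borel probability measure on $\M$. Let $\Delta:\M\times\M\to[0,\delta]$ be continuous, symmetric, and zero on the diagonal. An arbitrary $n\times n$ dissimilarity matrix is the special case $\M=\{1,\ldots,n\}$ with uniform $P$. The raw stress of a Borel function $f:\M\to\R^d$ is
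\[
\sigma_P(f)=\iint \left[D_f(m,m')-\Delta(m,m')\right]^2P(dm)P(dm'),
\quad D_f(m,m')=|f(m)-f(m')|.
\]
Write $B_\delta=\{y\in\R^d:|y|\le\delta\}$. For $\eta>0$, let $N(\eta)$ be the least number of blocks in a Borel partition of $\M$ such that $\Delta\le\eta$ within each block. It is finite by uniform continuity. Let
\[
\rho(m,m')=\int|\Delta(m,w)-\Delta(m',w)|\,P(dw).
\]
If $\Delta$ satisfies the triangle inequality, then $\rho\le\Delta$.

A {\em plan}\/ for $P$ is a probability measure $Q$ on $\M\times\R^d$ with first marginal $P$ and $\int|y|^2dQ<\infty$. It is {\em centered}\/ if $\int y\,dQ=0$. Set
\[
J_Q(m,y)=\int\left[|y-z|-\Delta(m,w)\right]^2Q(dw,dz),
\qquad \sigma(Q)=\int J_Q\,dQ.
\]
The function $J_Q$ is continuous. A plan is {\em optimal}\/ if it minimizes $\sigma$. A function $f$ of finite stress induces a plan of the same stress, namely the law of $(m,f(m))$.

\begin{defn}
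The {\em placement map}\/ of $Q$ is the point-to-set map
\[
\Phi(m)=\mathop{\rm argmin}_{y\in\R^d}J_Q(m,y),
\]
with graph $\Gamma=\{(m,y):y\in\Phi(m)\}$. For $r>0$ let $\Sigma_r=\{m:\diam\Phi(m)\ge r\}$. The {\em tear set}\/ is $\Sigma=\bigcup_{r>0}\Sigma_r$.
\end{defn}

We write $J$ for $J_Q$ when the plan is understood.

\begin{lemma}
\label{lm:basic}
Let $Q$ be a centered plan.
\begin{itemize}
\item[(a)] Each $\Phi(m)$ is a nonempty subset of $B_\delta$. The sets $\Gamma$ and $\Sigma_r$ are compact.
\item[(b)] If $y'\in\Phi(m')$, then $J(m,y')-J(m,y)\le2\rho(m,m')\,|y'-y|$ for all $m$ and $y$.
\end{itemize}
\end{lemma}

\subparagraph{Proof}
Up to a term that depends only on $m$, $J(m,y)$ equals $|y|^2-2h(m,y)$, where $h(m,y)=\int\Delta(m,w)|y-z|\,dQ$ is $\delta$-Lipschitz in $y$. If $|y|>\delta$, then replacing $y$ by $\delta y/|y|$ lowers $J$ by at least $(|y|-\delta)^2$. Together with continuity, this proves (a).

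For (b), add the nonnegative quantity $J(m',y)-J(m',y')$ to the left side. The result is
\[
-2\int\left[\Delta(m,w)-\Delta(m',w)\right]\left(|y'-z|-|y-z|\right)dQ
\le2\rho(m,m')\,|y'-y|.
\]
\qed

The next inequality resembles the margin conditions of classification theory \cite{MT}, but here it follows from optimality. If similar objects of total mass $q$ each have a cheap alternative position, then moving them together costs an amount linear in $q$ and gains an amount quadratic in $q$. Hence $q$ must be small.

\begin{lemma}
\label{lm:margin}
Let $Q$ be an optimal plan. For $r>0$ and $t\ge0$, let $E(r,t)$ be the set of $(m,y)$ such that
\[
J(m,y+v)-J(m,y)\le t|v|\quad\mbox{for some $v$ with $|v|\ge r$.}
\]
Then
\[
Q(E(r,t))\le14d\,N\!\left(\frac r{28d}\right)\frac tr.
\]
\end{lemma}

\subparagraph{Proof}
The set $E(r,t)$ is $\sigma$-compact, hence Borel. Fix $t'>t$ and a sequence $v_1,v_2,\ldots$ that is dense in $\{|v|\ge r\}$. Let $E_L$ be the open set on which $J(m,y+v_l)-J(m,y)<t'|v_l|$ for some $l\le L$, and let $v(m,y)$ be the first such $v_l$. The sets $E_L$ increase, and their union contains $E(r,t)$.

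Let $\eta=r/(28d)$, and let $C$ be a block of a partition that attains $N(\eta)$. Put
\[
A=E_L\cap(C\times\R^d),\qquad V=\int_A|v|\,dQ\ge r\,Q(A).
\]
For a uniformly distributed unit vector $\omega$, the mean of $(\omega\cdot v)_+$ is at least $|v|/\sqrt{2\pi d}$. Hence there is an $\omega$ for which the set $B=A\cap\{\omega\cdot v>0\}$ satisfies
\begin{equation}
\label{eq:aligned}
\Big|\int_Bv\,dQ\Big|^2\ge\frac{V^2}{7d}.
\end{equation}

Let $Q'$ be the plan obtained by moving each $(m,y)\in B$ to $(m,y+v(m,y))$. Because $\sigma$ is a quadratic form in the plan,
\[
\sigma(Q')-\sigma(Q)=2\int_B\left[J(m,y+v)-J(m,y)\right]dQ+\iint_{B\times B}I\,dQ\,dQ.
\]
Here, with $u=y-y'$, $v'=v(m',y')$, and $\psi(u)=[|u|-\Delta(m,m')]^2$,
\begin{align*}
I&=\psi(u+v-v')-\psi(u+v)-\psi(u-v')+\psi(u)\\
&=-2v\cdot v'-2\Delta(m,m')\left[(|u+v-v'|-|u-v'|)+(|u|-|u+v|)\right]\\
&\le-2v\cdot v'+4\eta|v|.
\end{align*}
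Optimality, (\ref{eq:aligned}), and $Q(B)\le V/r$ now give
\[
0\le2t'V-\frac{2V^2}{7d}+\frac{4\eta V^2}r=2t'V-\frac{V^2}{7d}.
\]
Thus $Q(A)\le V/r\le14d\,t'/r$. Sum over the blocks, let $L\to\infty$, and let $t'\downarrow t$.
\qed

\begin{theorem}
\label{thm:exist}
Optimal plans exist. If $Q$ is a centered optimal plan, then the following hold.
\begin{itemize}
\item[(a)] $P(\Sigma)=0$, and $Q$ is induced by a Borel function $f$ with $f(m)\in\Phi(m)$ for every $m$. This function minimizes $\sigma_P$ and is continuous at every point outside $\Sigma$.
\item[(b)] For all $r,t>0$,
\[
P\left\{m:\rho(m,m')\le t\mbox{ for some }m'\in\Sigma_r\right\}
\le56d\,N\!\left(\frac r{56d}\right)\frac tr.
\]
\end{itemize}
\end{theorem}

\subparagraph{Proof}
Translation does not change stress, and a centered plan satisfies $(2\int|y|^2dQ)^{1/2}\le\sigma(Q)^{1/2}+\delta$. A minimizing sequence of centered plans is therefore tight, and each of its weak limits is a plan. The stress integrand is continuous and nonnegative, so $\sigma$ is weakly lower semicontinuous and these limits are optimal.

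Lemma~\ref{lm:margin}, with $t=0$ and $r=1,1/2,1/3,\ldots$, shows that $\Phi(m)=\{y\}$ for $Q$-almost every $(m,y)$. Because $\Gamma$ is compact, $\Phi$ has a Borel selection $f$, and $f$ is continuous wherever $\Phi$ is single-valued. This proves (a).

If $m'\in\Sigma_r$, then every $y$ is at distance at least $r/2$ from some $y'\in\Phi(m')$. If also $\rho(m,m')\le t$, then $(m,y)\in E(r/2,2t)$ by Lemma~\ref{lm:basic}(b). Now (b) follows from Lemma~\ref{lm:margin}.
\qed

We call a function as in part (a) a {\em solution}\/ for $(\Delta,P)$. Since the minima over plans and over functions agree, every minimizer of $\sigma_P$ becomes a solution after a translation and a change on a null set. In particular, every centered optimal configuration of a finite dissimilarity matrix is a solution, and lies in $B_\delta$.

\section{Automatic H\"older Constraints}
\label{holder}

The estimator of \cite[Section~5]{TP} is required to satisfy $D\le K\Delta$. Unconstrained minimizers satisfy a weaker inequality of the same kind at most points.

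\begin{theorem}
\label{thm:holder}
Let $f$ be a solution for $(\Delta,P)$.
\begin{itemize}
\item[(a)] Let $r,t>0$. For all $m$ outside a set of probability at most $28d\,N(r/(28d))\,t/r$, and for all $m'\in\M$,
\[
\rho(m,m')\le t\quad\mbox{implies}\quad D_f(m,m')<r.
\]
\item[(b)] Suppose that $\Delta\le1$ is a metric and that $N(\eta)\le a\eta^{-k}$ for $0<\eta\le1$, where $k>0$. Let $0<\alpha<1/(k+1)$ and $K>0$. For all $m$ outside a set of probability at most $CK^{-1/\alpha}$, and for all $m'\in\M$,
\[
D_f(m,m')\le K\Delta(m,m')^\alpha.
\]
The constant $C$ depends only on $a$, $k$, $d$, and $\alpha$.
\end{itemize}
\end{theorem}

\subparagraph{Proof}
If the implication in (a) fails at $m$, then $(m,f(m))\in E(r,2t)$ by Lemma~\ref{lm:basic}(b). Apply Lemma~\ref{lm:margin}.

Suppose that the inequality in (b) fails at $(m,m')$. Since $D_f\le2$, we have $r<D_f(m,m')\le2r$ for some $r=2^{-l}$ with $l\ge0$. Then $\rho(m,m')\le\Delta(m,m')<(2r/K)^{1/\alpha}$. By (a), all such $m$ lie in a set of probability at most
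\[
a(28d)^{k+1}(2/K)^{1/\alpha}\sum_{l\ge0}2^{-l(1/\alpha-k-1)},
\]
and the series converges.
\qed

These bounds do not involve the number of objects. After rescaling, they apply uniformly in $n$ to the shortest path distances of Isomap, provided that those distances are at most a fixed multiple of Riemannian distance. We next show that the bounds are sharp.

\begin{theorem}
\label{thm:sharp}
For every $d$, the bound in Theorem~\ref{thm:holder}(a) is attained, up to a factor that depends only on $d$, by finite metric spaces with arbitrarily large $N$. For every $d$, every $k>0$, and $a=2$, Theorem~\ref{thm:holder}(b) is false for every $\alpha>1/(k+1)$.
\end{theorem}

\subparagraph{Proof}
The energy distance between the laws of $Y_+$ and $Y_-$ is
\[
{\mathcal E}=2E|Y_+-Y_-|-E|Y_+-Y_+'|-E|Y_--Y_-'|,
\]
where all variables are independent and primes denote copies. It is positive unless the laws agree \cite{SR}, and it is weakly continuous for laws on $B_2$. By compactness there is a $c=c(d)\in(0,1]$ such that ${\mathcal E}\ge c$ for any two laws on $B_2$ whose means are at least $1/(8d)$ apart.

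Let $b=32/c$, let $L\ge b$ be an integer, and let $t=b/L$. Give equal weights to the $2L$ objects $(i,s)$, $1\le i\le L$, $s=\pm$, and let
\[
\Delta((i,s),(j,s'))=1\{i\ne j\}+t\,1\{s\ne s'\}\le2.
\]
For a configuration $(z_i^s)$ with distances $D$, let $\theta$ be the mean of $D$ over all ordered pairs, let $\bar D=L^{-1}\sum_i|z_i^+-z_i^-|$, and let ${\mathcal E}$ be the energy distance between the empirical laws of $(z_i^+)$ and $(z_i^-)$. The mean distance between objects of opposite signs is $\theta+{\mathcal E}/4$, so the mean of $\Delta D$ is
\begin{equation}
\label{eq:twin}
\langle\Delta,D\rangle=\left(1+\frac t2\right)\theta+\frac{b{\mathcal E}-4\bar D}{8L}.
\end{equation}

Take a centered optimal configuration. It lies in $B_2$. The competitor with distances $1\{s\ne s'\}$ has $\langle D,D\rangle-2\langle\Delta,D\rangle\le-1/2$, so the optimum does too, and hence $\theta\ge1/8$. Some coordinate therefore has mean absolute difference at least $1/(8d)$. Relabel the $2L$ points so that the $L$ largest in this coordinate have sign $+$. In this coordinate the two means now differ by twice the mean absolute deviation from the median, which is at least $1/(8d)$. The relabeled configuration thus has ${\mathcal E}'\ge c$ and $\bar D'\le4$.

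Relabeling preserves $\theta$ and $\langle D,D\rangle$, so optimality and (\ref{eq:twin}) give $b{\mathcal E}\ge bc-16$, that is, ${\mathcal E}\ge c/2$. The triangle inequality gives ${\mathcal E}\le2\bar D$, so $\bar D\ge c/4$. As all distances are at most $4$, a fraction at least $c/32$ of the indices satisfy $|z_i^+-z_i^-|\ge c/8$. With $r=c/8$ we have $L\le N(r/(28d))\le2L$, so the bound in Theorem~\ref{thm:holder}(a) is at most a constant depending on $d$. This proves the first claim.

Now multiply $\Delta$ by $\lambda=L^{-1/k}/2$. Then $N(\eta)=1$ for $\eta\ge L^{-1/k}$, and otherwise $N(\eta)\le2L\le2\eta^{-k}$. For a fraction at least $c/32$ of the objects, some ratio $D/\Delta^\alpha$ is at least
\[
\frac{\lambda c/8}{(\lambda b/L)^\alpha}=\mbox{const}\cdot L^{(\alpha(k+1)-1)/k},
\]
which tends to infinity if $\alpha>1/(k+1)$.
\qed

\section{Embedding an Increasing Number of Points}
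\label{converge}

For each $n$, let $m_1,\ldots,m_n\in\M$ have empirical measure $\hat P_n$. The points may depend on $n$. We observe an $n\times n$ dissimilarity matrix $\Delta_n$, with errors $R_{ij}=\Delta_n(i,j)-\Delta(m_i,m_j)$. Our hypotheses are as follows.
\begin{itemize}
\item[(H1)] $\hat P_n\to P$ weakly, and all entries of $\Delta_n$ lie in $[0,\delta]$.
\item[(H2)] $\gamma_n=n^{-2}\max_{S\subset\{1,\ldots,n\}}\big|\sum_{i\in S,\,j\notin S}R_{ij}\big|\to0$.
\item[(H3)] $\max_i\big|n^{-1}\sum_jR_{ij}\,\phi(m_j)\big|\to0$ for each continuous $\phi:\M\to\R$.
\end{itemize}
Condition (H2) is a form of convergence in cut norm \cite{FK}. Both (H2) and (H3) hold if $\max|R_{ij}|\to0$, so our hypotheses are weaker than those of \cite[Theorem~5]{TP}. They also hold almost surely if, given the points, the $R_{ij}$ with $i<j$ are independent, uniformly bounded, and centered. This follows from Hoeffding's inequality, union bounds over $S$ and $i$, and the separability of $C(\M)$. For example, $\Delta_n$ may be the $0$--$1$ matrix of non-edges in a random graph with edge probabilities $1-\Delta(m_i,m_j)$.

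Theorem~3 of \cite{TP} is stated under pointwise convergence of bounded Borel dissimilarities, but some control on the sample itself is needed. To see why, take distinct points $m_1,m_2,\ldots$, and obtain $\Delta_n$ from $\Delta$ by setting to zero every dissimilarity that involves an $m_i$ with $\sqrt n<i\le n$. Then $\Delta_n\to\Delta$ pointwise. Yet the mean square of the sample dissimilarities tends to zero, and so does the mean square of the optimal distances.

Sample stress also leaves an embedding undetermined off the sample. We use a {\em near-neighbor rule}, meaning Borel maps $i_n:\M\to\{1,\ldots,n\}$ with $\sup_m\dist(m,m_{i_n(m)})\to0$. Such rules exist if $P$ has full support. If in addition the hypotheses of \cite[Theorem~5]{TP} hold, one can take the $\Delta_n$-nearest sample point, which requires no knowledge of $\Delta$.

\begin{lemma}
\label{lm:compact}
Suppose that $P_n\to P$ weakly, and let $g$ be a solution for $(\Delta,P)$. Let $Q_n$ be centered plans for $P_n$, supported in $\M\times B_\delta$, with $\sigma(Q_n)\le\sigma_{P_n}(g)+o(1)$. Then every subsequence has a further subsequence along which $Q_n$ converges weakly to a centered optimal plan $Q$ for $P$, and $J_{Q_n}\to J_Q$ uniformly on $\M\times B_\delta$.
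\end{lemma}

\subparagraph{Proof}
Since $\M\times B_\delta$ is compact, we may assume that $Q_n\to Q$. Then $Q$ is a centered plan for $P$, and $\sigma(Q_n)\to\sigma(Q)$. By Theorem~\ref{thm:exist}, the stress integrand of $g$ is bounded and continuous $P\otimes P$-almost everywhere. Hence $\sigma_{P_n}(g)\to\sigma_P(g)$, and $Q$ is optimal. The functions $J_{Q_n}$ converge pointwise and are equicontinuous on $\M\times B_\delta$, so they converge uniformly there.
\qed

\begin{theorem}
\label{thm:main}
Assume (H1)--(H3). For each $n$, let $z_1,\ldots,z_n\in\R^d$ be any centered, unconstrained global minimizer of raw stress for $\Delta_n$. Then every subsequence has a further subsequence along which the following hold, for some solution $f$ for $(\Delta,P)$ and its associated sets $\Gamma$, $\Sigma_r$, and $\Sigma$.
\begin{itemize}
\item[(a)] $n^{-1}\sum_i|z_i-f(m_i)|^p\to0$ for every $p\in[1,\infty)$.
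\item[(b)] $\max_{i\le n}\dist\big((m_i,z_i),\Gamma\big)\to0$.
\item[(c)] For every $r>0$, every open $U\supset\Sigma_r$, and all large $n$,
\[
|z_i-f(m_i)|<r\quad\mbox{whenever }m_i\notin U.
\]
\item[(d)] Let $f_n(m)=z_{i_n(m)}$ for a near-neighbor rule. With $r$ and $U$ as in (c), $|f_n-f|<r$ on $\M\setminus U$ for all large $n$. In particular, $D_{f_n}\to D_f$ uniformly on $C\times C$ for every compact $C$ disjoint from $\Sigma$, and in $L^p(P\otimes P)$ for every $p\in[1,\infty)$.
\end{itemize}
\end{theorem}

\subparagraph{Proof}
For $y,y'\in B_\delta$ and a uniformly distributed unit vector $\omega$,
\[
|y-y'|=c_d\,E\int_{-\delta}^\delta\left|1\{\omega\cdot y>s\}-1\{\omega\cdot y'>s\}\right|ds,
\]
where $c_d$ depends only on $d$. Consequently,
\[
\Big|n^{-2}\sum_{i,j}R_{ij}|y_i-y_j|\Big|\le4c_d\delta\gamma_n
\quad\mbox{for all }y_1,\ldots,y_n\in B_\delta.
\]
Up to a constant, the stresses of a configuration for $\Delta_n$ and for $[\Delta(m_i,m_j)]$ differ by twice this sum. Let $Q_n$ be the empirical measure of the pairs $(m_i,z_i)$, and let $g$ be a solution for $(\Delta,P)$. Both $(z_i)$ and $(g(m_i))$ lie in $B_\delta$, and comparing them gives
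\[
\sigma(Q_n)\le\sigma_{\hat P_n}(g)+16c_d\delta\gamma_n.
\]
Pass to a subsequence as in Lemma~\ref{lm:compact}, and let $f$ be a solution that induces the limit $Q$. The function $(m,y)\mapsto|y-f(m)|^p$ is bounded on $\M\times B_\delta$, and $Q$-almost everywhere it is continuous and zero. This proves (a).

Next we show that
\[
\beta_n=\max_i\sup_{y\in B_\delta}\Big|n^{-1}\sum_jR_{ij}|y-z_j|\Big|\to0.
\]
Given $\epsilon>0$, choose a continuous $\tilde f:\M\to\R^d$ with $\int|f-\tilde f|\,dP<\epsilon$. By weak convergence, $n^{-1}\sum_j|z_j-\tilde f(m_j)|<\epsilon$ for large $n$. Replace each $z_j$ by $\tilde f(m_j)$, and replace $y$ by a nearest point of a finite $\epsilon$-net of $B_\delta$. Since $|R_{ij}|\le\delta$, the sum changes by at most $2\delta\epsilon$. Applying (H3) to the finitely many functions $|y-\tilde f|$ that arise, we get $\limsup\beta_n\le2\delta\epsilon$, as required.

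By Theorem~\ref{thm:exist} applied to the matrix $\Delta_n$, each $z_i$ minimizes
\[
y\mapsto n^{-1}\sum_j\left[|y-z_j|-\Delta_n(i,j)\right]^2.
\]
Up to a term free of $y$, this function is $J_{Q_n}(m_i,y)-2n^{-1}\sum_jR_{ij}|y-z_j|$. Therefore
\[
\max_i\left[J_Q(m_i,z_i)-\min_yJ_Q(m_i,y)\right]
\le4\beta_n+2\sup_{\M\times B_\delta}|J_{Q_n}-J_Q|\to0.
\]
The function $J_Q-\min_yJ_Q$ is continuous on the compact set $\M\times B_\delta$ and vanishes exactly on $\Gamma$. This proves (b).

Suppose that (c) or the first claim of (d) fails. Then, for infinitely many $n$, there are points $x_n\notin U$ and indices $j_n$ with $\dist(x_n,m_{j_n})\to0$ and $|z_{j_n}-f(x_n)|\ge r$. Along a subsequence, $x_n\to x\notin U$, $z_{j_n}\to y$, and $f(x_n)\to y'$. By (b) and the compactness of $\Gamma$, both $y$ and $y'$ lie in $\Phi(x)$. Hence $x\in\Sigma_r$, a contradiction.

Taking $U=\M\setminus C$ gives uniform convergence on $C$. In particular, $f_n\to f$ pointwise outside the null set $\Sigma$, and bounded convergence completes the proof.
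\qed

\section{Tears}
\label{tears}

Theorem~\ref{thm:main} reduces the study of uniform convergence to the study of $\Sigma$. We first show that tears arise only when $d$ is too small. The hypothesis below does not require the minimum stress to be zero.

\begin{theorem}
\label{thm:none}
Suppose that $P$ has full support, that $\Delta>0$ off the diagonal, and that the minimum stress in $\R^{d+1}$ equals the minimum stress in $\R^d$. Then $\Sigma$ is empty for every solution in $\R^d$, and the convergence in Theorem~\ref{thm:main}(d) is uniform on $\M\times\M$.
\end{theorem}

\subparagraph{Proof}
The plan $Q$ of a solution remains optimal when $\R^d$ is regarded as a hyperplane in $\R^{d+1}$. By Theorem~\ref{thm:exist} and the closedness of placement graphs, if $(m,y)$ lies in the support of $Q$, then $y$ minimizes $J(m,\cdot)$ over $\R^{d+1}$. This support is compact and projects onto $\M$.

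Suppose that $m\in\Sigma$. Choose $y$ with $(m,y)$ in the support, and choose $y'\in\Phi(m)$ with $y'\ne y$. The point $\tilde y=((y+y')/2,\,|y-y'|/2)\in\R^{d+1}$ satisfies $2|\tilde y-z|^2=|y-z|^2+|y'-z|^2$ for all $z\in\R^d$. Hence
\begin{align*}
0&\le2J(m,\tilde y)-J(m,y)-J(m,y')\\
&=-2\int\Delta(m,w)\left[2|\tilde y-z|-|y-z|-|y'-z|\right]Q(dw,dz).
\end{align*}
The bracket is nonnegative. It is positive for $z$ near $y$, which is a set of positive $Q$-measure. Moreover $P\{m\}\le P(\Sigma)=0$, so $\Delta(m,w)>0$ almost everywhere. The last expression is therefore negative, a contradiction.
\qed

We turn to the setting of Isomap. Let $\Hd^j$ denote $j$-dimensional Hausdorff measure. A set is {\em countably $j$-rectifiable}\/ if, up to an $\Hd^j$-null set, it is covered by countably many Lipschitz images of subsets of $\R^j$. We use the following known facts about semiconcave functions with a general modulus.

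\begin{lemma}[{\cite{AAC}; \cite[Sections 3.4 and 4.1]{CS}}]
\label{lm:AAC}
Let $\Omega\subset\R^k$ be open, and let $F(x,y)$ and $\nabla_xF(x,y)$ be continuous on $\Omega\times B_\delta$. Then $u(x)=\min_{y\in B_\delta}F(x,y)$ is locally semiconcave. For $1\le j\le k$, the set on which its superdifferential has dimension at least $j$ is countably $(k-j)$-rectifiable.
\end{lemma}

This lemma does not control ties between minimizers that have the same gradient. For those we use Lemma~\ref{lm:margin}.

\begin{theorem}
\label{thm:structure}
Let $\M$ be a smooth, closed, connected Riemannian $k$-manifold with Riemannian distance $\Delta$, and let $P$ have a density that is bounded away from zero. Every solution $f$ has the following properties.
\begin{itemize}
\item[(a)] $\Hd^{k-1}(\Sigma_r)\le Cr^{-k-1}$ for all $r>0$, where $C$ depends only on $\M$, $P$, and $d$.
\item[(b)] $\Sigma$ is countably $(k-1)$-rectifiable.
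\item[(c)] At $\Hd^{k-1}$-almost every $m\in\Sigma$, the function $f$ jumps: there are a unit tangent vector $\nu$ and points $y_+\ne y_-$ such that
\[
\lim_{s\downarrow0}f(\exp_ms\xi)=y_\pm\quad\mbox{whenever }\pm\langle\xi,\nu\rangle>0.
\]
\end{itemize}
\end{theorem}

\subparagraph{Proof}
There is a $c>0$ such that every geodesic half-ball of sufficiently small radius $t$ has probability at least $ct^k$. We use the following covering argument twice. Let $T\subset\M$. Suppose that, for all small $t$, some set of probability at most $\lambda t$ contains an open half-ball of radius $t$ centered at each point of $T$. A maximal $2t$-separated subset of $T$ then has at most $\lambda t^{1-k}/c$ points, and the balls of radius $2t$ about them cover $T$. Letting $t\to0$ gives
\begin{equation}
\label{eq:cover}
\Hd^{k-1}(T)\le C\lambda.
\end{equation}

For (a) we may assume $r\le2\delta$, since otherwise $\Sigma_r$ is empty. Then $N(r/(56d))\le Cr^{-k}$. Since $\rho\le\Delta$, Theorem~\ref{thm:exist}(b) and (\ref{eq:cover}) prove (a).

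Fix $m$. For $w$ outside the null set consisting of $m$ and its cut locus, $\Delta(\cdot,w)$ is smooth near $m$. It is $1$-Lipschitz for every $w$. By dominated convergence, the gradient of $J$ in its first argument exists, equals
\[
\nabla J(m,y)=-2\int\left[|y-f(w)|-\Delta(m,w)\right]\nabla_m\Delta(m,w)\,P(dw),
\]
and is jointly continuous. Let
\[
u(m)=\min_yJ(m,y),\qquad G(m)=\{\nabla J(m,y):y\in\Phi(m)\}.
\]
The set $G(m)$ is compact. It lies in the superdifferential of $u$, because $J(\cdot,y)$ touches $u$ from above at $m$ when $y\in\Phi(m)$. Apply Lemma~\ref{lm:AAC} in charts. The set $S_1$ on which $G(m)$ has more than one element is countably $(k-1)$-rectifiable, and the set $S_2$ on which $G(m)$ is not contained in a line is $\Hd^{k-1}$-null.

Let $m\notin S_2$. The convex hull of $G(m)$ is a segment with endpoints $p_+,p_-\in G(m)$, which may coincide. Choose a unit vector $\nu$ with $p_--p_+=|p_--p_+|\,\nu$. Then $p_\pm$ minimizes $\langle\cdot,\xi\rangle$ on $G(m)$ when $\pm\langle\xi,\nu\rangle\ge0$, and it is the only minimizer when the inequality is strict.

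Consider points $x_n=\exp_m\xi_n$ with $\xi_n\to0$ and $f(x_n)\to y^*$, so that $y^*\in\Phi(m)$. For any $y\in\Phi(m)$ we have $J(m,y)\le J(m,f(x_n))$, and thus
\begin{align}
0\le J(x_n,y)-u(x_n)
&\le\left[J(x_n,y)-J(m,y)\right]-\left[J(x_n,f(x_n))-J(m,f(x_n))\right]\nonumber\\
&=\langle\nabla J(m,y)-\nabla J(m,y^*),\xi_n\rangle+o(|\xi_n|).
\label{eq:danskin}
\end{align}
This is the usual argument for Danskin's formula \cite{Danskin}. Since $f$ is bounded, every sequence $\xi_n\to0$ has a subsequence to which it applies. Hence, if $y\in\Phi(m)$ and $\nabla J(m,y)=p_\pm$, then
\begin{equation}
\label{eq:half}
J(\exp_m\xi,y)-u(\exp_m\xi)=o(|\xi|)
\quad\mbox{on the half-space }\pm\langle\xi,\nu\rangle\ge0.
\end{equation}

Let $T_r$ be the set of $m\notin S_2$ for which one of the endpoints $p_\pm$ is the gradient at two points $y,y'\in\Phi(m)$ with $|y-y'|\ge r$. We claim that $\Hd^{k-1}(T_r)=0$. Fix $\epsilon>0$ and let
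\[
A_t=\{x:(x,f(x))\in E(r/2,\epsilon t)\}.
\]
By Lemma~\ref{lm:margin}, $P(A_t)\le C_r\epsilon t$, where $C_r$ does not depend on $\epsilon$ or $t$. Let $m\in T_r$. By (\ref{eq:half}), for all small $t$ both $J(x,y)-u(x)$ and $J(x,y')-u(x)$ are at most $\epsilon tr/2$ on a half-ball of radius $t$ centered at $m$. One of $y,y'$ is at distance at least $r/2$ from $f(x)$, so this half-ball lies in $A_t$.

Let $T_{r,j}$ consist of the points of $T_r$ at which this inclusion holds for all $t<1/j$. By (\ref{eq:cover}), $\Hd^{k-1}(T_{r,j})\le CC_r\epsilon$. These sets increase to $T_r$, and Hausdorff outer measure is continuous along increasing unions of arbitrary sets. Letting $j\to\infty$ and then $\epsilon\to0$ proves the claim.

Finally, let $m\in\Sigma$ lie outside the null set $S_2\cup\bigcup_{l\ge1}T_{1/l}$. Each endpoint $p_\pm$ is then the gradient at exactly one $y_\pm\in\Phi(m)$. If $p_+=p_-$, then $\Phi(m)$ would be a singleton. Hence $p_+\ne p_-$, so $m\in S_1$ and $y_+\ne y_-$. This proves (b).

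If $\pm\langle\xi,\nu\rangle>0$ and $y^*$ is a limit point of $f(\exp_ms\xi)$ as $s\downarrow0$, then (\ref{eq:danskin}) shows that $\nabla J(m,y^*)$ minimizes $\langle\cdot,\xi\rangle$ on $G(m)$. Hence $y^*=y_\pm$, which proves (c).
\qed

Up to an $\Hd^{k-1}$-null set, then, the exceptional set in Theorem~\ref{thm:main} is exactly the set on which the limit jumps. Our last result shows that codimension one is attained, and that no choice of estimator or interpolant removes the exception.

\begin{theorem}
\label{thm:torus}
Let $k>d\ge1$. There is a flat $k$-torus, with Riemannian distance $\Delta$ and a measure $P$ with smooth positive density, on which every solution $f$ in $\R^d$ has the following properties.
\begin{itemize}
\item[(a)] $\Hd^{k-1}(\Sigma_1)>0$, and $D_f$ is not almost everywhere equal to a continuous function.
\item[(b)] Let $m_1,\ldots,m_n$ be independent with law $P$, let $\hat D$ be any $n\times n$ matrix that is a measurable function of $[\Delta(m_i,m_j)]$, and let $\epsilon_n=o(n^{-1/2})$. With probability tending to one, more than $\epsilon_nn^2$ pairs $(i,j)$ satisfy
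\[
|\hat D_{ij}-D_f(m_i,m_j)|\ge1/2.
\]
\end{itemize}
\end{theorem}

\subparagraph{Proof}
Let $\M=\R^k/(10{\mathbb Z})^k$. Distances between points of norm at most $2$ are Euclidean. Identify $\R^d$ with the span of the coordinate vectors $e_1,\ldots,e_d$, and let $W_\pm\subset\R^d$ be the open balls of radius $1/4$ about $\pm e_d$.

We begin with a discrete measure. For $0\le a\le1$, let $P^a$ put mass $1/(2d)$ at each of $\pm e_1,\ldots,\pm e_{d-1},\pm ae_d$. The identity on these points induces a centered plan of zero stress, for which
\[
J^a(x,y)=\int(|y-w|-|x-w|)^2P^a(dw),\qquad|x|\le2.
\]
The zeros of $J^0(e_{d+1},\cdot)$ are exactly $\pm e_d$. By joint continuity and Lemma~\ref{lm:basic}(a), we can fix $a>0$ and $0<b<1/3$ so that all minimizers of $J^a(x,\cdot)$ lie in $W_+\cup W_-$ for $x$ in the cylinder
\[
U=\{e_{d+1}+w+se_d:\ w\perp e_d,\ |w|\le b,\ |s|\le2b\}.
\]
If $\bar y$ is the reflection of $y$ in $e_d^\perp$, then
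\[
J^a(x,\bar y)-J^a(x,y)=\frac1d\left(|x-ae_d|-|x+ae_d|\right)\left(|y-ae_d|-|y+ae_d|\right),
\]
which has the sign of $x_dy_d$. Writing $U_\pm$ for the part of $U$ with $\pm s\ge b/2$, we conclude that the placement map satisfies
\begin{equation}
\label{eq:wells}
\Phi(x)\subset W_+\cup W_-\ \mbox{ for }x\in U,\qquad
\Phi(x)\subset W_\pm\ \mbox{ for }x\in U_\pm.
\end{equation}

Now take measures $P_l$ with smooth positive densities that converge weakly to $P^a$. We claim that, for large $l$, every solution for $(\Delta,P_l)$ satisfies (\ref{eq:wells}) after an orthogonal transformation. If not, apply Lemma~\ref{lm:compact} to the plans $Q_l$ of a sequence of exceptions. The limit is a centered plan of zero stress for $P^a$, so it is induced by an orthogonal transformation. After undoing this transformation, $J_{Q_l}\to J^a$ uniformly on $U\times B_\delta$. The pairs $(x,y)\in U\times B_\delta$ forbidden by (\ref{eq:wells}) form a compact set on which $J^a-\min_yJ^a$ is positive. Hence (\ref{eq:wells}) holds for large $l$, a contradiction. Fix such an $l$ and set $P=P_l$. Since the assertions are invariant under orthogonal transformations, we may assume that $f$ satisfies (\ref{eq:wells}).

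Consider a segment of $U$ on which $w$ is fixed. The subsets on which $\Phi$ meets $W_+$ and $W_-$ are closed and nonempty, and they cover the segment. They must intersect, so the segment meets $\Sigma_1$. The projection of $\Sigma_1\cap U$ along $e_d$ is therefore a $(k-1)$-dimensional ball, and $\Hd^{k-1}(\Sigma_1)>0$. On the convex body $U\times U_+$, the function $D_f$ omits the interval $[1/2,3/2]$ and takes values on each side of it on sets of positive measure. No continuous function agrees almost everywhere with such a function. This proves (a).

For (b) we compare statistically indistinguishable translates of the sample, in the manner of Le Cam's method. By enlarging $\epsilon_n$, we may assume that $n\epsilon_n\to\infty$. On a segment as above, let $\chi(s)$ be the indicator that $f$ lies in $W_+$. For $0\le h<h'\le b/2$, (\ref{eq:wells}) gives
\[
\int_{-b}^b\left[\chi(s+h')-\chi(s+h)\right]ds=h'-h.
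\]
By Fubini's theorem, the set $F$ of $x$ for which $f(x+he_d)\in W_-$ and $f(x+h'e_d)\in W_+$ has probability at least $c_1(h'-h)$, with $c_1>0$. The part $F'$ of $U$ with $b/2\le s\le b$ has probability $c_2>0$, and both translates of each of its points are mapped into $W_+$.

Fix an integer $L$ and put $h_l=9l\epsilon_n/(c_1c_2)$ for $0\le l<L$. Let $A_l$ be the event that at most $\epsilon_nn^2$ pairs satisfy
\[
|\hat D_{ij}-D_f(m_i+h_le_d,\,m_j+h_le_d)|\ge1/2.
\]
Translation does not change $\hat D$, so $A_l$ is the event $A_0$ for the translated sample. The density is smooth and positive, so the Hellinger distance between the laws of the sample and its translate is $O(\sqrt n\,h_l)=o(1)$. Thus $\Pr(A_l)=\Pr(A_0)+o(1)$.

For $l<l'$, take $h=h_l$ and $h'=h_{l'}$ above. With probability tending to one, each of $F$ and $F'$ contains at least half its expected number of sample points. There are then at least $(9/4)\epsilon_nn^2$ pairs with $m_i\in F$ and $m_j\in F'$. For each such pair the two translated values of $D_f$ differ by more than $1$, so $A_l$ and $A_{l'}$ cannot both occur. Hence $\Pr(A_l\cap A_{l'})\to0$, and it follows that $L\limsup\Pr(A_0)\le1$. Since $L$ is arbitrary, $\Pr(A_0)\to0$.
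\qed

\section{Discussion}
\label{disc}

Unconstrained minimization of raw stress converges uniformly away from the tears of its limit. On a manifold the tears have codimension at least one, and they are absent when the embedding dimension is adequate. Theorem~\ref{thm:torus} explains what the Lipschitz constraints of \cite{TP} do in the remaining case. A uniform limit of continuous functions is continuous, so in that example the constrained estimator necessarily converges to something other than a minimizer of raw stress. The same example shows that the empirical $L^p$ error in estimating a minimizer cannot in general be $o(n^{-1/(2p)})$.

For the applications in the introduction, suppose that finitely many objects of interest are appended to the sample, and that their dissimilarities also satisfy (H1)--(H3). They do not affect $P$, so an $L^p$ theorem cannot describe their positions. By Theorem~\ref{thm:main}, along the convergent subsequence each such object $m$ approaches $\Phi(m)$, and it converges to $f(m)$ unless it lies on a tear.

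Three limitations remain. First, we pass to subsequences because the limiting problem may have several solutions, and we prove no upper bound on the rate of convergence. Second, the exponent $1/(k+1)$ is optimal for bounds that are uniform over metrics with given covering numbers, but a fixed smooth manifold may permit a better one. In particular, we do not know whether solutions on manifolds have bounded variation. Third, we have assumed global optimality. The proof of Lemma~\ref{lm:margin} only moves objects within one block of small diameter, so it would be natural to study algorithms that search over such moves.

\end{document}
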